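# The Minimax Composite Regret of Distributed Online Non-convex Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite regret charges a network of agents for their local losses and for disagreement between neighbors. With $N$ agents and $K$ rounds, regret $\tilde O(N\sqrt K)$ is achievable if the losses are convex, or if one learner controls all agents. We determine what happens when neither holds. On every connected bounded-degree network, with decisions of polylogarithmic dimension, the minimax regret equals, up to logarithmic factors,

$$\max_{1\le r\le K}\ \min_{\mathcal P}\ \sum_{C\in\mathcal P}|\partial C|\,\min\Big\{K,\sqrt{r\,|\partial C|\,K}\Big\}.$$

Here $\mathcal P$ ranges over partitions of the network into parts of diameter less than $r$, and $\partial C$ is the edge boundary. Planar networks therefore attain the centralized rate, whatever their spectral gap. On a lattice of side $L$ and dimension at least three, the rate is $\tilde\Theta(N\min\{\sqrt{LK},K^{2/3}\})$, already for decisions in $\mathbb R^2$. The upper bound comes from a hierarchy of learners that negotiate only over cluster boundaries. The lower bound embeds a locally verifiable Hadamard transform in the network, and it holds even with unlimited computation and message size.

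## 1 Introduction

**Setting.** Agents on a graph repeatedly choose decisions and communicate with their neighbors. The network pays the agents' non-convex losses plus a quadratic penalty for disagreement. It competes with the best fixed joint decision. We ask whether it can learn as fast as a centralized learner, and which feature of the topology decides this.

**Prior work.** For one learner with Lipschitz non-convex losses and an offline oracle, Agarwal et al. (2019) obtained regret $O(K^{2/3})$, and Suggala and Netrapalli (2020) obtained $O(\sqrt K)$.

Jiang et al. (2022) introduced composite regret to carry such results to networks. For their algorithm DINOCO they state a bound of order $N^2\sqrt K/(1-\lambda)^2$, where $1-\lambda$ is the spectral gap. That analysis assumes an oracle for the whole network and ties the penalty weight to the learning rate. It leaves open the optimal dependence on the network.

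Raginsky and Nedić (2016) studied adversarial vertex and edge losses over finite action sets. Their losses include a relative-entropy term, and their guarantee needs a high-temperature condition. Lee et al. (2015) and Pan et al. (2026) treat convex losses of the joint decision.

A different line of work charges each agent's decision the sum of all agents' convex losses. There the worst-case regret is $\tilde\Theta(N(1-\lambda)^{-1/4}\sqrt K)$ (Wan et al., 2024), and the effect of compression is also known (Yang et al., 2026).

In offline distributed optimization, low-diameter decompositions are a standard route to upper bounds (Ghaffari et al., 2017). Probabilistically checkable proofs have been used for locality lower bounds (Fleming et al., 2026). We know of no earlier graph-by-graph characterization of non-convex composite regret.

**Our contributions.**

- We define a partition cost $\Phi$ and give an algorithm, nested boundary learning (NBL), with regret $\tilde O(\Phi)$ on every network (Theorem 1). It handles arbitrary bounded pairwise losses and needs no weak-interaction condition.
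- We prove a matching lower bound on every bounded-degree network and for every horizon, for decisions of polylogarithmic dimension (Theorem 2).
- We show that decentralization costs only logarithmic factors on planar networks (Corollary 1). On the cubic lattice it raises the regret per agent from $\sqrt K$ to as much as $K^{2/3}$, with decisions in $\mathbb R^2$ (Theorem 3). The exponent $2/3$ is the worst possible over bounded-degree networks.

These results concern information. NBL is not claimed to be computationally efficient.

**Outline:** Section 2 defines the problem and $\Phi$. Section 3 presents NBL, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

**Table 1.** Composite regret on bounded-degree networks.

| Method | Setting | Losses | Network | Regret |
|---|---|---|---|---|
| Gradient descent | distributed | convex | any | $\Theta(N\sqrt K)$ |
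| Regularized leader | centralized | non-convex | any | $\tilde\Theta(N\sqrt K)$ |
| DINOCO¹ | distributed | non-convex | any | $O(N^2\sqrt K/(1-\lambda)^2)$ |
| NBL² | distributed | non-convex | any | $\tilde\Theta(\Phi)$ |
| NBL | distributed | non-convex | planar | $\tilde\Theta(N\sqrt K)$ |
| NBL³ | distributed | non-convex | $[L]^D$, $D\ge3$ | $\tilde\Theta(N\min\{\sqrt{LK},K^{2/3}\})$ |

¹ As stated by Jiang et al., with a growing penalty weight. ² Lower bound for decisions of polylogarithmic dimension. ³ Lower bound for decisions of dimension at least two.

## 2 Preliminaries

### 2.1 Composite Regret

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ agents. Distances, including diameters of subsets, are measured in $\mathcal G$. For $S\subseteq\mathcal V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. We write $\log$ for $\log_2$.

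**Assumption 1.** The mixing matrix $\Pi=(\pi_{ij})$ is symmetric and doubly stochastic, and vanishes on distinct non-adjacent pairs. For an integer $d\ge2$, every edge has $\pi_{ij}\ge1/d$. In particular, all degrees are at most $d$.

**Assumption 2.** The decision set $\mathcal X$ is the Euclidean unit ball of $\mathbb R^n$. The losses $f_k^i:\mathcal X\to\mathbb R$ are 1-Lipschitz and fixed before play.

In round $k$, agent $i$ plays $x_k^i$, observes the function $f_k^i$, and exchanges one message with each neighbor. Agents know $\mathcal G,\Pi,K$ and share randomness. Messages and computation are unrestricted. Thus $x_k^i$ depends only on the randomness and on

$$\big\{f_s^j:\ s\le k-\max\{1,\operatorname{dist}(i,j)\}\big\}.\tag{1}$$

**Definition 1.** The composite loss and the expected composite regret are

$$V_k(\mathbf x)=\sum_i f_k^i(x^i)+\sum_{i,j}\pi_{ij}\|x^i-x^j\|^2,\qquad 
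\mathbb E\sum_{k=1}^K V_k(\mathbf x_k)-\min_{\mathbf x\in\mathcal X^N}\sum_{k=1}^KV_k(\mathbf x).$$

The minimax value of this regret is denoted by $\mathcal R^*$.

The comparator ranges over $\mathcal X^N$, as in the non-convex theorem of Jiang et al. (2022). We fix their penalty weight at one.

**Proposition 1.**

- (a) For convex losses, distributed regret $O(N\sqrt K)$ is achievable.
- (b) For non-convex losses, a centralized learner achieves $O(dN\sqrt{nK\log 2K})$.
- (c) In both cases, and for $\mathcal R^*$, the minimax regret is at least $N\sqrt{K/2}$.

### 2.2 Partition Cost

**Definition 2.** For integers $1\le r\le K$, let

$$\psi_r(s)=s\min\{K,\sqrt{rsK}\},\qquad \Phi_r=\min_{\mathcal P}\sum_{C\in\mathcal P}\psi_r(|\partial C|),\qquad \Phi=\max_r\Phi_r,$$

where $\mathcal P$ ranges over partitions of $\mathcal V$ into sets of diameter less than $r$.

To interpret $\psi_r$, consider a cluster with $s$ boundary edges. Its boundary state takes about $s$ bits to describe and can change the loss by about $s$ per round. Learning that state with delay $r$ costs about $s\sqrt{rsK}$, and ignoring it costs at most about $sK$. Note that $\Phi\ge\Phi_1\ge N\sqrt K$.

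## 3 Proposed Algorithm for Non-convex Losses

### 3.1 Proposed Algorithm: NBL

We state NBL for a label set $\mathcal Y$ of size $q\ge2$, vertex losses $\ell_k^i:\mathcal Y\to[0,1]$, and edge losses $\ell_k^e:\mathcal Y^2\to[0,1]$. Each loss is revealed at its vertex or endpoints. For composite losses, $\mathcal Y$ will be a net of $\mathcal X$.

The building block regularizes marginals, as in Koolen et al. (2010). It handles delay by interleaving, as in Weinberger and Ordentlich (2002).

**Lemma 1.** Let each loss on $\mathcal Y^C$ be a sum of terms indexed by a fixed list of sets $F\subseteq C$. Suppose term $F$ depends only on the labels in $F$ and takes values in $[0,G_F]$. Suppose the loss of round $k$ becomes available for round $k+r$, where $1\le r\le K$. Then a deterministic rule for choosing distributions on $\mathcal Y^C$ has regret at most

$$2\sqrt{\ln q}\,\sum_F G_F\min\{K,\sqrt{r|F|K}\}$$

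on every loss sequence.

Let $J=\lceil\log K\rceil$ and $r_j=\min\{2^j,K\}$ for $0\le j\le J$. Let $\mathcal P_j$ attain $\Phi_{r_j}$, and let $\mathcal Q_j$ be the common refinement of $\mathcal P_j,\dots,\mathcal P_J$. The parts of $\mathcal Q_j$ are the *cells* of level $j$. Cells at different levels count as distinct. They form a forest whose leaves are the agents. Write $C^+$ for the parent of $C$, and $B_C$ for the agents of $C$ that touch $\partial C$.

Each cell keeps a distribution $\mu_{C,k}$ on $\mathcal Y^C$. Let $Z_{C,k}$ be the set of labelings of $B_C$ that are more likely under $\mu_{C,k}$ than under $\mu_{C^+,k}$. The *cell loss* $\hat\ell_{C,k}(y)$ is the sum of:

1. $\ell_k^i(y)$, if $C=\{i\}$ has level zero;
2. $\ell_k^e(y)$, for each edge whose lowest enclosing cell is $C$;
3. $|\partial C|\,\mathbf 1[y_{B_C}\in Z_{C,k}]$, if $C$ has a parent;
4. $|\partial C'|\,\mathbf 1[y_{B_{C'}}\notin Z_{C',k}]$, for each child $C'$.

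Terms 3 and 4 replace the consistency constraints of a junction tree (Wainwright and Jordan, 2008) with penalties.

**Algorithm 1: Nested Boundary Learning (NBL).** For $k=1,\dots,K$:

1. Each cell $C$ of level $j$ computes $\mu_{C,k}$ by applying Lemma 1 to its cell losses with delay $r_j$.
2. Each cell of level $J$ draws $y_C\sim\mu_{C,k}$.
3. From the top down, every other cell draws $y_C\sim\mu_{C,k}$. Its labels on $B_C$ are maximally coupled with those of $y_{C^+}$, and the others are drawn conditionally.
4. Agent $i$ plays the label of its level-zero cell and forwards all new information.

### 3.2 Regret for NBL

The optimal partitions at different scales need not be nested, but refining them costs little.

**Lemma 2.** For every $j$, $\sum_{C\in\mathcal Q_j}\psi_{r_j}(|\partial C|)\le(J+1)^{5/2}\Phi$.

**Theorem 1.** NBL can be run with one exchange between neighbors per round. Its expected regret is $O(\sqrt{\ln q}\,\log^{7/2}(2K)\,\Phi)$. Under Assumptions 1 and 2,

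$$\mathcal R^*=O\big(\sqrt n\,\log^4(2K)\,\Phi\big).$$

The proof is in Appendix A. The constants are absolute.

**Corollary 1.** Fix $d$ and $n$, and let the notation hide powers of $\log(NK)$. Every network of diameter $\Delta$ has $\mathcal R^*=\tilde O(N\min\{\sqrt{\Delta K},K^{2/3}\})$. Every planar network has $\mathcal R^*=\tilde\Theta(N\sqrt K)$.

## 4 Lower Bounds for Non-convex Losses

### 4.1 Amplifiers

Delay lower bounds usually repeat a random loss until news of it has crossed the network (Weinberger and Ordentlich, 2002; Wan et al., 2024). Here that is not enough. The agents who see the loss can profit from it locally, paying only along the boundary of their region.

We therefore need signals too weak to exploit in any one round, but pointing in so many directions that the comparator gains a great deal. Let $\tau_h$ be the least power of two that is at least $3\sqrt{h+1}$.

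**Definition 3.** An *amplifier of depth $h$*, with $m=4^h$, has Boolean variables $y$, some designated *sensors* and others *anchors*. It has a quadratic polynomial $Q$, affine functions $R_1,\dots,R_m$ of the sensors, and arbitrary functions $A_1,\dots,A_m$ of the anchors, such that:

- **(A1)** $|R_p(y)-A_p(y)|\le Q(y)$ for all $y$ and $p$.
- **(A2)** For $b=0$ and for at least half of all $b\in\{\pm1\}^m$, some $y$ has $Q(y)=0$ and $R_p(y)=mb_p/\tau_h$ for all $p$.
- **(A3)** Each variable occurs in $O(1)$ monomials of $Q$. The non-constant coefficients of $Q$ and of each $R_p$ are $O(1)$.

Property (A1) says that the sensors cannot gain by deviating from the anchors.

**Lemma 3.** For every $h\ge0$ there is an amplifier of depth $h$ whose variables belong to the nodes of a complete 8-ary tree of height $h$, as follows. A node of height $j$ has at most $P4^j$ variables, where $P=(h+2)^{O(1)}$. Sensors belong to leaves and anchors to the root. Each monomial of $Q$ involves only one node and its children.

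### 4.2 Minimax Regret on Every Network

**Definition 4.** A *hard system* with window $w$ and load $\Lambda$ is a family of amplifiers on disjoint variables, each with $4^h\le K/w$, together with a host agent $\phi(u)$ for each variable $u$, such that:

- each agent hosts at most $\Lambda$ variables;
- variables that share a monomial have equal or adjacent hosts;
- $\max\{1,\operatorname{dist}(\phi(u),\phi(v))\}\ge w$ for every sensor $u$ and anchor $v$ of the same amplifier.

Its *mass* is the sum of $8^h$ over its amplifiers.

**Lemma 4.** For every connected graph of degree at most $d$ and every $1\le r\le K$, there is a hard system with

$$w=\Omega\Big(\frac r{\log2N}\Big),\qquad \Lambda=(d\log2N)^{O(1)},\qquad \text{mass}=\Omega\Big(\frac{\Phi_r}{\sqrt{rK}\log 2N}\Big).$$

All its depths are at most $\log N$.

**Theorem 2.** There is an absolute constant $c$ such that, under Assumptions 1 and 2, for every network, every $K$ and every $n\ge(d\log2N)^c$,

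$$\mathcal R^*\ge\frac{\Phi}{(d\log2N)^c}.$$

The proof is in Appendices B–D. On lattices, a geometric construction removes the need for high-dimensional decisions.

**Theorem 3.** Fix $d$, $D$ and $n\ge2$. On the lattice $[L]^D$, for all $L\ge2$ and $K\ge1$,

$$\mathcal R^*=\begin{cases}\tilde\Theta(N\sqrt K),&D\le2,\\[2pt] \tilde\Theta\big(N\min\{\sqrt{LK},K^{2/3}\}\big),&D\ge3.\end{cases}$$

Here the notation hides only constants and powers of $\log 2K$.

The proof is in Appendix E. Square and cubic lattices of side $L$ both have diameter $\Theta(L)$ and spectral gap $\Theta(L^{-2})$. For $K\ge L^3$, their regrets per agent differ by a factor $\tilde\Theta(\sqrt L)$. Hence neither parameter determines the regret per agent.

## 5 Conclusions

The minimax composite regret for non-convex losses is governed by the boundaries of low-diameter clusters. Planar networks keep the centralized rate, while lattices lose it from dimension three onward.

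Our bounds match up to polynomial factors in $d$, $n$ and $\log(NK)$, for a fixed penalty weight and a fixed comparator. We do not know whether Theorem 2 holds in constant dimension on every graph, or whether Theorem 1 can be attained with short messages and few oracle calls.

## Appendix A. Proof of Theorem 1

### A.1 Proof for Lemma 1

Ignore the terms with $r|F|>K$. Each contributes at most $G_FK$ to the regret. Constant terms can also be ignored.

Run a separate learner on each residue class of rounds modulo $r$. Each sees at most $T=\lceil K/r\rceil$ losses $L_t$, without delay. It plays a minimizer $\mu_t$ of

$$\Psi_t(\mu)=\sum_{s<t}\mathbb E_\mu L_s+\sum_F\eta_F^{-1}\,\mathrm{KL}(\mu_F\|\mathrm{uniform}),$$

where $\mu_F$ is the marginal on $F$. Relative entropy is 1-strongly convex in $\ell_1$, so

$$\Psi_t(\mu)\ge\Psi_t(\mu_t)+\sum_F\frac{\|\mu_F-\mu_{t,F}\|_1^2}{2\eta_F}.$$

Since $Gx-x^2/(2\eta)\le\eta G^2/2$, it follows that

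$$\min\Psi_{t+1}\ge\min\Psi_t+\mathbb E_{\mu_t}L_t-\sum_F\eta_FG_F^2/2.$$

Telescoping bounds each learner's regret by $\sum_F(|F|\ln q/\eta_F+T\eta_FG_F^2/2)$. The best $\eta_F$ gives $\sum_FG_F\sqrt{2T|F|\ln q}$. Multiply by $r$ and use $T\le2K/r$. ∎

### A.2 Proof for Lemma 2

The function $\psi_r(s)$ is nondecreasing in both arguments. It is superadditive in $s$, because $\psi_r(s)/s$ is nondecreasing. Also $\psi_r(ts)\le t^{3/2}\psi_r(s)$ for $t\ge1$.

For $C\in\mathcal Q_j$ and $t\ge j$, let $s_t(C)$ count the edges from $C$ that leave the part of $\mathcal P_t$ containing $C$. Then $|\partial C|\le(J+1)\max_ts_t(C)$, so

$$\psi_{r_j}(|\partial C|)\le(J+1)^{3/2}\sum_{t\ge j}\psi_{r_t}(s_t(C)).$$

For $S\in\mathcal P_t$ we have $\sum_{C\subseteq S}s_t(C)=|\partial S|$. Superadditivity gives $\sum_C\psi_{r_t}(s_t(C))\le\Phi_{r_t}$. Sum over $t$. ∎

### A.3 Proof for Theorem 1

**Locality.** We show by induction on $k$ that every agent of $C$ knows $\mu_{C,k}$ before round $k$. At level $j$, this distribution uses the cell losses of rounds $s\le k-r_j$. By the end of round $s$, each term of such a loss is known to some agent of $C$. For terms 3 and 4, this follows from the induction hypothesis. Since $C$ has diameter less than $r_j$, the term reaches all of $C$ in time. Shared randomness lets each agent compute the samples of all cells containing it.

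**Regret.** Let $\ell_k$ be the total loss and $y_k$ the played labeling. Let $\delta_{C,k}$ be the total variation distance between the marginals of $\mu_{C,k}$ and $\mu_{C^+,k}$ on $B_C$. It is the probability that $y_C$ and $y_{C^+}$ differ on $B_C$.

Consider an edge $e$ with lowest enclosing cell $C(e)$. Its played labels equal those of $y_{C(e)}$, unless some lower cell $C$ with $e\in\partial C$ differs from its parent on $B_C$. If $e_0$ edges have no enclosing cell, then

$$\mathbb E\ell_k(y_k)\le e_0+\sum_i\mathbb E_{\mu_{\{i\},k}}\ell_k^i+\sum_e\mathbb E_{\mu_{C(e),k}}\ell_k^e+\sum_C|\partial C|\,\delta_{C,k}.$$

The two penalties that link $C$ to $C^+$ have expectations summing to $|\partial C|(1+\delta_{C,k})$. At a single labeling $y$ of the network, they sum to $|\partial C|$. Therefore

$$\mathbb E\ell_k(y_k)-\ell_k(y)\le e_0+\sum_C\Big(\mathbb E_{\mu_{C,k}}\hat\ell_{C,k}-\hat\ell_{C,k}(y)\Big).$$

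Sum over $k$ and apply Lemma 1 to each cell. Put $S_j=\sum_{C\in\mathcal Q_j}\psi_{r_j}(|\partial C|)$. Apart from a factor $O(\sqrt{\ln q})$, the contributions are as follows.

- Vertex losses contribute $N\sqrt K\le S_0$.
- Penalties between levels $j$ and $j+1$ contribute $O(S_j)$, since $|B_C|\le|\partial C|$ and $r_{j+1}\le2r_j$.
- Each edge handled at level $j+1$ contributes $O(\psi_{r_j}(1))$. These edges are cut by $\mathcal Q_j$, so together they contribute $O(S_j)$.
- Finally, $Ke_0\le S_J$, since $r_J=K$.

Lemma 2 now gives the first bound.

For composite losses, let $\mathcal Y$ be a $1/K$-net of $\mathcal X$ with $2\le q\le(3K)^n$. Moving the comparator to the net costs $O(N)$ in total. Each vertex or edge loss varies by at most 8, so shifting and scaling reduces to the finite case. ∎

## Appendix B. Analysis for Amplifiers

We use two published results.

**Fact 1** (short proofs of proximity; Ben-Sasson and Sudan, 2008; Dinur, 2007; see also Goldreich and Meir, 2007). Fix $\delta>0$. For every Boolean circuit with $t$ inputs $y$ and size $S\ge t$, there is a nonempty list of $O(S\log^{O(1)}2S)$ constraints, each on $O(1)$ bits of $y$ and of auxiliary variables. Every accepted $y$ has an extension satisfying all constraints. If $y$ is *$\delta$-far*, meaning that it differs from every accepted input in at least $\delta t$ positions, then every extension violates at least half of them.

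**Fact 2** (Spielman, 1996, with padding and constant repetition). There is a constant $c_1$ such that, for every $t$, some systematic binary code has $t$ message bits, length at most $c_1t$, distance at least $t$, and an encoding circuit of size $O(t)$.

### B.1 Quadratic Penalties

**Lemma 5.** Fix $0<\delta\le1$. For a circuit as in Fact 1, there is a nonnegative quadratic $Q(y,y')$ in $O(S\log^{O(1)}2S)$ Boolean variables that satisfies (A3) and the following:

- $\min_{y'}Q=0$ if $y$ is accepted;
- $Q\ge1$ if $y$ is rejected;
- $Q\ge t$ if $y$ is $\delta$-far.

*Proof.* Apply Fact 1 with $\delta/2$, and repeat the list until it has at least $t$ constraints. Add variables and constraints that evaluate the circuit gate by gate and require acceptance.

Next use the standard expander degree reduction. Give each constraint private copies of its variables. Join the copies of each variable by equality constraints along a bounded-degree multigraph with edge expansion at least one. For an input, include the variable itself among its copies.

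Suppose $U$ constraints are violated. If $U=0$, then $y$ is accepted. In general, expansion bounds the number of copies that differ from their majority value by the number of violated equalities. So the majority assignment violates at most $U$ original constraints, and its input differs from $y$ in at most $U$ positions. If $y$ is $\delta$-far, this forces $U\ge\delta t/2$.

Finally, compute each constraint by a constant-size circuit. Penalize a gate $w=u\wedge v$ by $uv-2uw-2vw+3w$, a gate $w=\neg u$ by $(u+w-1)^2$, and the output $w$ by $1-w$. Each penalty is zero when its condition holds and at least one otherwise. Multiply the sum by $2/\delta$. ∎

### B.2 Proof for Lemma 3

**Construction.** Write $\tau=\tau_h$. Let $H$ be the $8\times4$ sign matrix made of two copies of a Hadamard matrix, so that $H^\top H=8I$.

A *message* at a node $v$ of height $j$ is an integer vector $z_v$, indexed by $[4]^j$, with entries in $[-\tau2^{h-j},\tau2^{h-j})$. Offset binary notation identifies messages with all strings of $t_j=4^j(h-j+1+\log\tau)$ bits. An internal node is *consistent* if its children $va$, $a\in[8]$, satisfy

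$$z_{va}(p_{j-1},\dots,p_1)=\sum_{s=1}^4H_{as}\,z_v(s,p_{j-1},\dots,p_1).$$

Each node has Boolean variables for one word of the length given by Fact 2. The root has a second such word, whose bits are the anchors. The sensors are the systematic positions of the leaf words. Consider the following circuits.

- At each leaf, accept if its word is a codeword.
- At each internal node, accept if its word and its children's words encode consistent messages.
- At the root, also accept if its two words are the same codeword.

A circuit at height $j$ has size $O(t_j)$, since it only re-encodes, adds and compares. Apply Lemma 5 to each with $\delta=1/(24c_1)$. Assign the auxiliary variables to the circuit's node, and let $Q$ be three times the sum of the penalties. Each word enters at most two circuits. This gives the stated sizes and the sparsity of $Q$.

Fix $p=(p_h,\dots,p_1)\in[4]^h$. Define signs by $\sigma_{\rm root}=1$ and $\sigma_{va}=\sigma_vH_{a,p_j}$, where $j$ is the height of $v$. Given any assignment, decode each word to a nearest codeword, breaking ties by a fixed rule. Put

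$$T_v=\frac{\sigma_v\,8^j\,z_v(p_j,\dots,p_1)}{\tau2^h}.$$

Then $|T_v|\le4^j$. At a consistent node, $H^\top H=8I$ gives $T_v=\sum_aT_{va}$.

Let $R_p$ be the sum of this expression over the leaves, with each message read directly from the sensors rather than decoded. It is affine, with non-constant coefficients of magnitude at most one. Let $A_p$ be the expression for $T_{\rm root}$ computed from the decoded anchor word.

**Property (A1).** We telescope from the anchors to the sensors. There are three sources of error.

- A leaf word that is not a codeword causes error at most 2, and adds at least 3 to $Q$.
- An inconsistent node of height $j$ causes error at most $4^j+8\cdot4^{j-1}=3\cdot4^j$. Any accepted input of its circuit changes at least one of the nine decoded messages, so it is at distance at least $t_{j-1}/2$. The input length lies between $4^j$ and $12c_1t_{j-1}$. Hence the input is $\delta$-far, and the node adds at least $3\cdot4^j$ to $Q$.
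- Different decodings of the two root words cause error at most $2\cdot4^h$. By the same argument, they add at least $3\cdot4^h$ to $Q$.

Thus $|R_p-A_p|\le Q$.

**Property (A2).** Put $z_{\rm root}=b$ and propagate consistently. If all entries stay in range, we obtain an assignment with $Q=0$ and $R_p=mb_p/\tau$. This holds for $b=0$.

For uniform $b\in\{\pm1\}^m$, an entry at height $j$ is a sum of $4^{h-j}$ independent signs. There are at most $2\cdot8^h$ entries. By Hoeffding's inequality, some entry is out of range with probability at most $4\cdot8^he^{-\tau^2/2}\le1/2$. ∎

## Appendix C. Proof for Lemma 4

We use two more published results.

**Fact 3** (Bartal, 1996). There is a constant $c_2\ge1$ with the following property. For every $r>0$, every $N$-point metric has a random partition into sets of diameter less than $r$ that splits any given ball of radius $t$ with probability at most $c_2t\log(2N)/r$.

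**Fact 4** (Räcke, 2002, with the rounding of Raghavan and Thompson, 1987). Every connected graph on at most $N$ vertices has a laminar family $\mathcal L$ of nonempty proper vertex sets with the following property. Let $\Gamma\ge1$. Suppose each $S\in\mathcal L$ separates at most $\Gamma$ times as many pairs from a given list as it cuts edges. Then the pairs can be joined by paths that use each edge $O(\Gamma\log^32N)$ times.

Assume $\Phi_r>0$, since otherwise the empty system suffices. Then every nonempty set of diameter less than $r$ is proper and has nonempty boundary. Put

$$M=K/r,\qquad\varphi(s)=s\sqrt{\min\{s,M\}}=\psi_r(s)/\sqrt{rK}.$$

### C.1 Weights

Cover $\mathcal V$ by sets $S$ of diameter less than $r$, at cost $\varphi(|\partial S|)$ each. If two sets overlap, the inequality

$$|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|$$

lets us remove the overlap from one of them without raising its cost. Repeating this produces a partition. So every cover costs at least $\Phi_r/\sqrt{rK}$.

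Take the prices charged by greedy set cover and divide them by $1+\ln N$. By Chvátal (1979), the resulting weights $a_i\ge0$ satisfy $a(\mathcal V)\ge\Phi_r/((1+\ln N)\sqrt{rK})$ and

$$a(S)\le\varphi(|\partial S|)\tag{2}$$

for all $S$ of diameter less than $r$.

Let $t=\lfloor r/(2c_2\log2N)\rfloor$ and $w=\max\{1,t\}\le r$. By Fact 3, there is a partition into sets $U$ of diameter less than $r$ in which agents with unsplit radius-$t$ balls carry at least half the weight. Set all other weights to zero. An agent of positive weight in $U$ is now at distance at least $t$ from every agent of $U$ that touches $\partial U$.

We treat each $U$ separately.

### C.2 Well-Linked Pieces

This step is a form of well-linked decomposition (Räcke, 2002; Chekuri et al., 2005). Let $\alpha=1/\log(2|\mathcal E|)$, $\beta=8/\alpha$ and $\nu(s)=s^{1+\alpha}$. For integers $0\le s\le2|\mathcal E|$ we have $s\le\nu(s)\le2s$. Also $\nu'\le4$ on $[0,2|\mathcal E|]$.

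Partition $U$ into *pieces* $C$ minimizing $\sum_C\nu(|\partial C|)$. Among minimizers, take one with the most pieces. Each piece is connected, by superadditivity.

Split a piece into two sides with $e$ edges between them. Suppose the sides touch $s\le s'$ edges of $\partial C$, and call the first side *light*. Optimality and convexity give

$$8e\ge\nu(s+s')-\nu(s)-\nu(s')\ge\nu(2s)-2\nu(s)\ge\alpha s.$$

Hence the light side $S^-$ satisfies

$$|\partial S^-|\le(\beta+1)e.\tag{3}$$

We claim that every $S\subseteq U$ satisfies

$$\sum_C|\partial(S\cap C)|\le(3\beta+5)|\partial S|.\tag{4}$$

Let $S_C^-$ be the light side of the split $(C\cap S,C\setminus S)$. By (3), $\sum_C|\partial S_C^-|\le(\beta+1)|\partial S|$. Let $S^*$ be the union of the pieces whose light side is $C\setminus S$. The symmetric difference of $S$ and $S^*$ is $\bigcup_CS_C^-$, so $|\partial S^*|\le(\beta+2)|\partial S|$.

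Merging the pieces of $S^*$ cannot improve the partition. Therefore $\sum_{C\subseteq S^*}|\partial C|\le2|\partial S^*|$. Finally,

$$|\partial(S\cap C)|\le|\partial S_C^-|+\mathbf 1[C\subseteq S^*]\,|\partial C|.$$

Summing over $C$ proves (4).

### C.3 Placing the Amplifiers

Pieces of weight zero receive no amplifiers. If $0<a(C)<1$, rescale the weights in $C$ to have sum one. Inequality (2) still holds for subsets of each piece, because $\varphi(s)\ge1$ for $s\ge1$.

For a piece $C$, let $h$ be the largest integer with $8^h\le a(C)$ and $4^h\le M$. By (2), $8^h\le N^3$, so $h\le\log N$. Give $C$ a total of $\lfloor a(C)/8^h\rfloor$ amplifiers from Lemma 3. Their mass is at least $a(C)/2$, which gives the required total mass.

Apply Fact 4 to $\mathcal G[C]$, and order the agents so that each member of $\mathcal L$ is consecutive. Lay them on a line in this order, giving agent $i$ an interval of length $a_i$.

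Lay the amplifiers' leaves on the same line as consecutive unit intervals, in tree order. A node of height $j$ then occupies an interval of length $8^j$. Cut this interval into $4^j$ *blocks* of length $2^j$, and assign at most $P$ of the node's variables to each block. These variables will be hosted by one agent whose interval overlaps the block in positive length. For root blocks the agent is chosen in the next step. For other blocks it is arbitrary.

### C.4 Paths for the Anchors

For $S\subseteq C$ we have

$$a(S)2^{-h}\le2|\partial S|.\tag{5}$$

Indeed, if $8^{h+1}>a(C)$, the left side is at most $2a(S)^{2/3}$. Otherwise $4^{h+1}>M$, and it is at most $2a(S)/\sqrt M$. In both cases (2) gives (5).

Build a flow network as follows. Each root block in $U$ supplies one unit, which may enter at any agent overlapping it. Graph edges have capacity $\lceil6\beta+10\rceil$, and $\mathcal V\setminus U$ is the sink.

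For $S\subseteq U$, inequalities (4) and (5) show that at most $(6\beta+10)|\partial S|$ root blocks have all their agents in $S$. By the max-flow min-cut theorem, an integral flow routes all the supply.

Host each root block at the start of its flow path. Delete the last edge of the path, so that it ends at an agent of $U$ touching $\partial U$.

### C.5 Paths for the Monomials

Represent each variable by a point in the interior of both its block and its host's interval. We claim that an interval $I$ of length $x$ separates

$$O\big(P(h+1)(1+x)^{2/3}\big)\tag{6}$$

monomials.

A monomial of a node and its children can be separated only if the node's interval contains an endpoint of $I$ in its interior. There are at most two such nodes at each height. At height $j$, such a node and its children have $O(P\min\{4^j,1+x2^{-j}\})$ variables in $I$. Considering the cases $8^j\le x$ and $8^j>x$, this is $O(P(1+x)^{2/3})$. Property (A3) now gives (6).

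Each $S\in\mathcal L$ occupies an interval, and its complement occupies at most two. So (6) applies with $x=\min\{a(S),a(C\setminus S)\}$. If $S$ cuts $e\ge1$ edges of $\mathcal G[C]$, then (2) and (3) give $x^{2/3}\le(\beta+1)e$. Fact 4 therefore joins the hosts of all quadratic monomials inside $C$, using each edge $(\log2N)^{O(1)}$ times.

Move each anchor to the end of its block's flow path, and extend the paths of its monomials accordingly. Sensors have hosts of positive weight, so the distance condition of Definition 4 holds.

Finally, suppose the monomial $c\,y_uy_v$ has a path of length $l\ge2$. Put new variables $y_1,\dots,y_{l-1}$ at its interior agents, and write $y_0=y_u$. Replace the monomial by

$$c\,y_{l-1}y_v+|c|\sum_{s=1}^{l-1}(y_s-y_{s-1})^2.$$

This is at least $c\,y_uy_v$, with equality when all copies agree. Thus (A1)–(A3) persist, and all monomials now have equal or adjacent hosts.

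By (2), $a_i\le d^{3/2}$, so an agent overlaps at most $d^{3/2}+2$ blocks of each height. Together with the bounds on the paths, this gives load $(d\log2N)^{O(1)}$. ∎

## Appendix D. Proof of Theorem 2

### D.1 A Boolean Game

Fix a hard system. For each amplifier let $T=\lfloor K/(wm)\rfloor\ge1$. Cut the first $wmT$ rounds into windows of length $w$, and assign each $p\in[m]$ to $T$ windows. Give every window of every amplifier an independent uniform sign.

Let $p_k$ and $\varepsilon_k$ be the amplifier's index and sign in round $k$, with $\varepsilon_k=0$ after its last window. Define

$$E_k(y)=\sum_{\text{amplifiers}}\big(Q(y)+\varepsilon_kR_{p_k}(y)\big).$$

**Lemma 6.** Suppose that, for each amplifier and each $k$, its anchors in $y_k$ are independent of its sign $\varepsilon_k$. Then

$$\mathbb E\Big[\sum_kE_k(y_k)-\min_y\sum_kE_k(y)\Big]\ge\sqrt{wK}\sum_{\text{amplifiers}}\frac{8^h}{4\tau_h}.$$

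*Proof.* Consider one amplifier. By (A1), $Q+\varepsilon_kR_{p_k}\ge\varepsilon_kA_{p_k}$. The right side has mean zero at $y_k$.

Let $S_p$ be the sum of the $T$ signs with index $p$. Put $b_p=-\operatorname{sign}S_p$, breaking ties by fair coins. Then $b$ is uniform and independent of $(|S_p|)_p$. The comparator uses the assignment that (A2) provides for $b$ if there is one, and the assignment for zero otherwise.

Khintchine's inequality gives $\mathbb E|S_p|\ge\sqrt{T/2}$, and $T\ge K/(2wm)$. So the comparator's expected loss is at most

$$-\frac12\cdot\frac{wm^2}{\tau_h}\sqrt{T/2}\le-\frac{m^{3/2}\sqrt{wK}}{4\tau_h}.\qquad∎$$

### D.2 Confining Agents to Finite Sets

**Lemma 7.** Let $W_i\subset\mathbb R^n$ be finite sets with norms at most $\rho$, where $\rho\ge1$, and with distinct points at distance at least one. Let $g^i:W_i\to[-\rho^2,\rho^2]$. Put $\theta=1/(48\rho^2)$ and

$$\Xi(\mathbf z)=\sum_ig^i(z^i)-\sum_{\{i,j\}\in\mathcal E}\pi_{ij}\langle z^i,z^j\rangle.$$

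There are 1-Lipschitz losses $f^i$, with $f^i$ not depending on $g^j$ for $j\ne i$, such that

$$V(\mathbf x)\ge V(\theta\mathbf z)=4\theta^2\,\Xi(\mathbf z)$$

whenever each $\theta z^i$ is a nearest point of $\theta W_i$ to $x^i$.

*Proof.* On $\theta W_i$ set $F^i(\theta z)=4\theta^2g^i(z)-2(1-\pi_{ii})\theta^2\|z\|^2$. Its values differ by at most $12\theta^2\rho^2=\theta/4$. So it has a $\frac14$-Lipschitz extension to $\mathcal X$. Put

$$f^i(x)=F^i(x)+\tfrac34\operatorname{dist}(x,\theta W_i).$$

Expanding the squares gives $V(\theta\mathbf z)=4\theta^2\Xi(\mathbf z)$.

Moreover, $f^i(x^i)\ge f^i(\theta z^i)+\frac12\|x^i-\theta z^i\|$. The disagreement penalty is convex, and its gradient in $x^i$ at $\theta\mathbf z$ has norm at most $8\theta\rho\le\frac12$. The inequality follows. ∎

### D.3 Proof for Theorem 2

Choose $r$ with $\Phi_r=\Phi$, and take the hard system of Lemma 4. In terms of spins $s_u=2y_u-1$, write

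$$E_k=\text{const}_k+\sum_u\xi_{k,u}s_u+\sum_{(u,v)}\zeta_{uv}s_us_v,$$

where each interacting pair is listed in one order. Only the constant and the sensors' coefficients $\xi_{k,u}$ depend on the signs. By (A3), the magnitudes of the coefficients involving any one variable sum to at most an absolute constant $B\ge1$.

Color the variables with $n_0=2d^3\Lambda$ colors $\chi(u)\in[n_0]$, so that variables whose hosts are within distance three have different colors. Greedy coloring suffices. Let $\mathcal N_u$ consist of $\phi(u)$ and its neighbors.

Suppose $n\ge n_0$. Every agent in $\mathcal N_u$ keeps a *copy* of $s_u$ in coordinate $\chi(u)$. That is, $W_i$ consists of the vectors with entries $\pm1$ in the coordinates of agent $i$'s copies and zero elsewhere. Call $\phi(u)$ the *owner* of $u$, and put

$$g_k^i(z)=\frac1{dB}\sum_{u:\,\phi(u)=i}\Big(\xi_{k,u}z_{\chi(u)}+\sum_{v:\,(u,v)\text{ listed}}\zeta_{uv}z_{\chi(u)}z_{\chi(v)}\Big).$$

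Lemma 7 applies with $\rho^2=(d+1)\Lambda$.

Let $y(\mathbf z)$ be the assignment given by the owners' copies. By the coloring, adjacent agents share a nonzero coordinate only for copies of the same variable. If the copies of $u$ disagree, then some edge inside $\mathcal N_u$ raises $\Xi_k$ by at least $2/d$. Resetting those copies to the owner's value changes $\sum_ig_k^i$ by at most $2B/(dB)=2/d$. Therefore

$$\Xi_k(\mathbf z)\ge\frac{E_k(y(\mathbf z))}{dB}+\text{const}'_k,\quad\text{with equality when all copies agree.}\tag{7}$$

Run any distributed algorithm on the losses of Lemma 7. Round each decision by a fixed nearest-point rule to obtain $y_k$. The sign of a window affects only the losses of that amplifier's sensor owners, and only during that window. By (1) and Definition 4, the decisions of its anchor owners during the window are independent of the sign.

So Lemma 6 applies. The constants in (7) cancel between learner and comparator, giving

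$$\mathcal R^*\ge\frac{4\theta^2}{dB}\sqrt{wK}\sum_{\text{amplifiers}}\frac{8^h}{4\tau_h}.\tag{8}$$

The bounds of Lemma 4 on the window, load, depths and mass complete the proof. ∎

## Appendix E. Proof of Theorem 3 and Remaining Statements

### E.1 Proof for Proposition 1

(a) A partial subgradient of $V_k$ in $x^i$ is $\nabla f_k^i(x^i)+4\sum_j\pi_{ij}(x^i-x^j)$. It is locally computable and has norm at most 9. Projection onto $\mathcal X^N$ acts on each agent separately. So online gradient descent (Zinkevich, 2003) is distributed and has regret $O(N\sqrt K)$.

(b) Apply Lemma 1 with $C=\mathcal V$ and $r=1$, on the net of Appendix A.3.

(c) Give every agent the loss $\varepsilon_kx_1$, with independent uniform signs $\varepsilon_k$. The learner's expected loss is nonnegative. A common decision attains $-N|\sum_k\varepsilon_k|$, and Khintchine's inequality finishes the proof. ∎

### E.2 Proof for Corollary 1

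Singletons give $\Phi_r=O(N\sqrt{rK})$. Fact 3 gives a partition cutting $O(N\log(2N)/r)$ edges, so $\Phi_r=\tilde O(NK/r)$. Also $\Phi_r=0$ for $r>\Delta$. Since $\min\{\sqrt{rK},K/r\}\le K^{2/3}$, Theorem 1 gives the first claim.

Now let $\mathcal G$ be planar. If $r^2>N$, the same partition and superadditivity give $\Phi_r=\tilde O(\sqrt{rK}(N/r)^{3/2})=\tilde O(N\sqrt K)$.

If $r^2\le N$, Frederickson (1987) divides the edges into $O(N/r^2)$ regions. Each has $O(r^2)$ vertices, of which $O(r)$ are shared with other regions. Assign each vertex to one of its regions. Each resulting part has $O(r)$ boundary edges, since every such edge touches a shared vertex of that region.

Refine each part by an outcome of Fact 3 that cuts $O(r\log2N)$ of its edges. By superadditivity,

$$\Phi_r=O(N/r^2)\cdot\tilde O\big(\sqrt{rK}\,r^{3/2}\big)=\tilde O(N\sqrt K).$$

Theorem 1 and Proposition 1(c) finish the proof. ∎

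### E.3 Proof for Theorem 3

**Upper bounds.** If $r>DL$, then $\Phi_r=0$. Otherwise, boxes of side at most $\lceil r/D\rceil$ give

$$\Phi_r=O\big(N\min\{K/r,\ r^{(D-2)/2}\sqrt K\}\big),$$

and singletons give $\Phi_r=O(N\sqrt{rK})$. Theorem 1 yields both upper bounds. Proposition 1(c) gives the lower bound for $D\le2$.

**A hard system on a coarse cube.** Let $D\ge3$ and $l=\min\{L,K\}$. Let $n_0=(\log2l)^{O(1)}$ bound the number of colors needed in Appendix D.3 on cubic lattices of side at most $l$. Put $b=3n_0+3$ and $L'=\lfloor l/b\rfloor$.

If $L'<2$, then $l=O(1)$ and Proposition 1(c) suffices. Otherwise take $r=\min\{L'-1,\lfloor K^{1/3}\rfloor\}$.

A set $C\subseteq[L']^3$ of diameter less than $r$ contains no full axis-parallel line. So $|\partial C|$ is at least the size of each of its three planar projections. This gives $|\partial C|\ge|C|/r$ and, by the Loomis–Whitney inequality, $|\partial C|^{3/2}\ge|C|$. Since $r^3\le K$, we get $\Phi_r\ge L'^3\sqrt{rK}$ on this cube.

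Lemma 4 therefore provides a hard system on $[L']^3$ with mass $\tilde\Omega(l^3)$ and window $\tilde\Omega(\min\{L,K^{1/3}\})$. Define $\chi,\mathcal N_u,\xi,\zeta,B$ for it as in Appendix D.3.

**Replacing coordinates by space.** Expand each coarse site into a *box* of $b^3$ agents, with offsets in $\{0,\dots,b-1\}^3$.

- For each variable $u$ and each box in $\mathcal N_u$, draw a *cross*. It consists of the three axis-parallel segments that span the box through $(3\chi(u),3\chi(u),3\chi(u))$. The owner of $u$ is the center of its cross in box $\phi(u)$.
- For each listed pair $(u,v)$, draw a straight *connector* in box $\phi(u)$. It runs from $(3\chi(v),3\chi(u),3\chi(u))$ on the cross of $u$ to $(3\chi(v),3\chi(u),3\chi(v))$ on the cross of $v$. It has at least two interior agents.

The crosses of $u$ form a connected set. A point on a cross of color $\chi$ has two offsets equal to $3\chi$, while an interior point of a connector has three distinct offsets. Distinct connectors in a box differ in their first two offsets. Hence all crosses and connector interiors are disjoint.

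There are also no unintended adjacencies. Of two adjacent drawn points, one has an offset not divisible by three in the direction joining them. It must lie on a segment or connector in that direction. The other point lies on the same segment or connector, or continues the segment into the next box. In the last case it lies on a cross of the same color, and so of the same variable.

**Losses.** We use the first two coordinates of $\mathbb R^n$. For the connector of $(u,v)$, let $i_1,i_2$ be its first two interior agents, counted from $u$. Put

$$\gamma=-\frac{\zeta_{uv}}{dB\,\pi_{i_1i_2}}\in[-1,1],\qquad W_{i_1}=\{\pm(1,1)\},\qquad W_{i_2}=\{\pm(1,\gamma-1)\}.$$

All other drawn agents have $W_i=\{\pm(1,0)\}$, and undrawn agents have $W_i=\{0\}$.

The *spin* of a drawn agent is its first coordinate. Agents on the crosses of $u$ are copies of $u$. On a connector, $i_1$ is a copy of $u$ and the other interior agents are copies of $v$. The owner of $u$ has $g_k^i(z)=\xi_{k,u}z_1/(dB)$, and all other $g_k^i$ vanish.

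An edge between copies of one variable contributes $-\pi_{ij}ss'$ to $\Xi_k$, where $s,s'$ are the two spins. The edge $\{i_1,i_2\}$ contributes $\zeta_{uv}ss'/(dB)$. All other edges contribute zero. The copies of each variable are connected, so the resetting argument again gives (7).

Owners are at least as far apart as their boxes. Hence (8) holds with $\rho^2=5$.

Finally, $[L]^D$ contains $\Omega(N/l^3)$ disjoint, pairwise non-adjacent three-dimensional cubes of side $l$. Place an independent instance in each, and set $W_i=\{0\}$ elsewhere. Distances within each cube equal distances in the lattice, so (8) applies to the union. The total mass is $\tilde\Omega(N)$, and therefore

$$\mathcal R^*=\tilde\Omega\Big(N\sqrt{K\min\{L,K^{1/3}\}}\Big)=\tilde\Omega\big(N\min\{\sqrt{LK},K^{2/3}\}\big).\qquad∎$$
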